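# Why Cosets? The Plateaus of Recurrent State Tracking Come from Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks trained on running group products pause at accuracy $1/|H|$ for a subgroup $H$, with errors that fill a right coset of $H$. We prove that the loss forces this structure. Consider any recurrent network with an exactly fitted readout. Suppose that doubling the sequence length barely raises its loss, and that a local change to the encoding of the first input barely lowers it. Then its predictions are nearly uniform on right cosets, and its loss is nearly $\log|H|$. The constant in this bound is independent of the group, the architecture and the length. We then show that optimization produces these conditions when sequence lengths are geometric with a large mean. For every class of recurrent cells, the optimal loss converges to the logarithm of a subgroup order. For standard cells with a sampled finite state, every local minimum of a lightly regularized loss is close to a coset solution. For networks of stochastic sigmoid or softmax units, noisy gradient flow spends almost all of a long run near coset solutions, uniformly in the sequence length. Every subgroup occurs as a long plateau, whereas scans admit only normal subgroups.

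## 1 Introduction

A network that follows a sequence of group operations must carry their product forward in its hidden state. Zhang and Li (2026) found that LSTMs and GRUs learn this task in stages. During a stage, accuracy stays near $1/|H|$ for a subgroup $H$, and errors fall in the right coset that contains the answer. Their recurrent networks show both normal and non-normal subgroups. Their standard Transformers show only normal ones.

Existing theory explains why such solutions are available. An exact function of the product that can be updated exactly defines a right-coset partition (Zhang and Li, 2026, App. A). A model whose transitions form a finite group is limited by a quotient (Sarkar et al., 2026). A partly trained network need not satisfy either hypothesis. Its state depends on history, its updates make mistakes, and its loss can be anywhere between $0$ and $\log|G|$. Why should training pause only at the few values $\log|H|$?

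Our answer has two parts. A network that does not forget must move its prediction by the group action. If that prediction is not uniform on a coset, restarting the network from its own states gives a direction of descent. A network that does forget, on the scale of a long training sequence, cannot be stationary in its recurrent weights.

1. **A class-size law for arbitrary recurrent networks.** Two measures of how far a network is from a plateau bound its distance from a coset solution, with an absolute constant (§3).
2. **From optimization to coset stages.** Global optima, local minima and noisy gradient trajectories all approach coset solutions at long horizons (§4).
3. **The subgroups that can occur.** Recurrence admits every subgroup as a persistent plateau. Scans admit only normal subgroups (§5).

## 2 Background and preliminaries

**Running products.** Let $G$ be a finite group of order $n\ge2$. The inputs $x_1,x_2,\ldots$ are independent and uniform on $G$, and the target at position $t$ is $q_t=x_1\cdots x_t$. We write $U_A$ for the uniform law on $A\subseteq G$. If $y$ has law $p$, then $pg$ and $gp$ are the laws of $yg$ and $gy$. Total variation, relative entropy and entropy are $\mathrm{TV}$, $\mathrm{KL}$ and $\mathrm{Ent}$, with natural logarithms. Constants called $C$ may change from line to line.

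**Recurrent networks.** The hidden state lies in a standard Borel space $\mathcal S$. An *encoder* draws $S_1$ given $x_1$. A *cell* draws $S_{t+1}$ given $(S_t,x_{t+1})$, by the same rule at every step. Both are arbitrary Markov kernels.

The pairs $Z_t=(S_t,q_t)$ form a Markov chain, whose kernel we call $K$. We identify the encoder with the law $\pi$ of $Z_1$, which can be any law with uniform $G$-marginal. In particular, $\nu K$ is an encoder for every law $\nu$ on $\mathcal S\times G$.

**Loss and horizon.** The network is scored at an independent random position $t\ge1$. Write
$$Z=(S,q)=Z_t,\qquad R=\mathbb E K^{t-1},\qquad \mu=\pi R,$$
so that $Z$ has law $\mu$. The readout is fitted exactly: $p_s(g)=\Pr(q=g\mid S=s)$, for any fixed version. The loss is
$$L=\mathbb E\,\ell(Z),\qquad \ell(s,g)=-\log p_s(g).$$

Section 3 allows every law of $t$, including the uniform law used in fixed-length training. From §4 on, $t$ is geometric with mean $T\ge2$, which we call the *horizon*, and we write $L_T$. This is the loss per token when every position of a sequence of geometric length is supervised.

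A noiseless real state may encode its entire history, in which case an unrestricted readout has zero loss. Corollary 1 treats such states with Lipschitz readouts.

**Coset error.** Let $t'$ be an independent copy of $t$, and let $Z'=(S',q')=Z_{t+t'}$ be a later point of the same run. Define
$$
\mathrm{Err}=\inf_{H}\ \mathbb E\Big[\mathrm{TV}(p_S,U_{Hq})+\mathrm{TV}(p_{S'},U_{Hq'})+\min\{1,|L-\log|H||\}\Big],
$$
where the infimum is over measurable choices of a subgroup $H=H_S$.

Small error means that the prediction is nearly uniform on the true right coset, that the same subgroup still describes it later, and that the loss is nearly $\log|H|$. Exact accuracy is then within $\mathrm{Err}$ of $e^{-L}$. The subgroup must be allowed to vary between runs, since an encoder can toss a coin between two conjugate subgroups.

## 3 Plateaus are coset solutions

### 3.1 Two tests of a plateau

The first test asks whether the network forgets. Its *doubling gap* is
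$$\kappa=\mathbb E\,\ell(Z')-\mathbb E\,\ell(Z).$$

**Lemma 1 (The doubling gap measures equivariance).** *Let $w=q^{-1}q'$ be the product of the intervening inputs. Then*
$$\kappa=\mathbb E\,\mathrm{KL}(p_Sw\,\|\,p_{S'}).$$

*Proof.* Given $S$, the pair $(w,S')$ is independent of $q$. Given $(S,w,S')$, the target $q'$ therefore has law $p_Sw$. Average the identity $\ell(Z')-\ell(Z)=\log\big((p_Sw)(q')/p_{S'}(q')\big)$. ∎

Call $E=p_Sq^{-1}$ the *error profile*. It is the prediction as seen from the true product. Lemma 1 says that a small doubling gap makes the error profile nearly constant along a run.

The second test asks whether the network could start better. Let $\psi$ be a function of the error profile, with $|\psi|\le1$ and $\mathbb E\psi(E)=0$. The *restart*
$$\pi_\psi=\big((1+\psi)\mu\big)K$$
reweights the states that the network already visits, takes one step, and uses the result as an encoder. For $0<\alpha\le1$, the *restart gain* is
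$$\Gamma_\alpha=\sup_\psi\big[L(\pi)-L((1-\alpha)\pi+\alpha\pi_\psi)\big]_+ .$$
Here the cell is unchanged and the readout is refitted.

### 3.2 The class-size law

**Theorem 1 (Plateaus are coset solutions).** *There is an absolute constant $C$ such that, for every finite group, recurrent network, law of $t$ and $0<\alpha\le1$,*
$$\mathrm{Err}\le C\sqrt{\frac{\kappa}{\alpha}+\frac{\Gamma_\alpha}{\alpha^2}}.$$

The proof is in App. A. A prediction $p$ is uniform on a coset exactly when $py^{-1}$ is the same for every $y$ in its support. Otherwise, the error profile contains information about the target that the state lacks. A restart can favor some profiles over others. Since profiles are conserved, that bias survives to the scored position, where the readout can use it.

Both terms are needed. A network that corrupts its first input and then multiplies exactly has $\kappa=0$ and an arbitrary loss. A parity tracker that flips with probability about $1/T$ per step has an intermediate loss even with its best encoder.

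## 4 Optimization produces coset stages

### 4.1 Optimal networks of any architecture

Let $\mathcal F$ be any nonempty set of cells, such as all noisy LSTMs with a given width and weight bound. Let $L^*(T)$ be the infimum of $L_T$ over these cells and all encoders.

**Theorem 2 (The optimal loss is quantized).**

*(a) $L^*(T)$ is nondecreasing and converges to $\log|H|$ for some subgroup $H\le G$. Any sequence of networks with $T\to\infty$ and $L_T-L^*(T)\to0$ has $\mathrm{Err}\to0$.*

*(b) For each $\varepsilon>0$, every optimal network has $\mathrm{Err}\le\varepsilon$, except on a set of horizons whose measure under $dT/T$ is at most $C\varepsilon^{-2}\log n$. The constant is absolute.*

Thus the optimal loss is a staircase in $\log T$. The total width of its transitions has a bound that does not depend on the architecture. On $A_5$, the limiting perplexity $e^{L^*}$ must be one of $1,2,3,4,5,6,10,12,60$.

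The limit is also quantized for deterministic real-valued networks, including GRUs and LSTMs with bounded weights.

**Corollary 1 (Deterministic real states).** *Let the state and parameter spaces be compact metric spaces, and let the update $s'=f_\theta(s,x)$ be continuous. Let $L^*_\Lambda(T)$ be the optimal cross-entropy over parameters, encoders and readouts whose logits are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in the state. Then, for some subgroup $H$,*
$$\lim_{\Lambda\to\infty}\lim_{T\to\infty}L^*_\Lambda(T)=\log|H|.$$

Both results are proved in App. B.

### 4.2 Local minima

Intermediate stages need not be globally optimal, so we next consider local minima. Let the state take $k<\infty$ values.

Call a family of cells $(F_\theta)_{\theta\in\Theta}$ *standard* if $\Theta\subseteq\mathbb R^m$ and the transition probabilities are definable in the real exponential field. This covers every finite computation built from arithmetic, comparisons, $\exp$ and $\log$. Examples are LSTMs and GRUs whose states are stochastically rounded to a finite grid.

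Parametrize the encoder by logits, $\pi(s\mid g)\propto e^{b_{s,g}}$. Add a small log barrier, which keeps its probabilities away from zero:
$$J_T(\theta,b)=L_T(\theta,b)+\eta\mathcal B(b),\qquad \mathcal B(b)=-\frac1n\sum_{s,g}\log\pi(s\mid g),\qquad 0<\eta\le1.$$

Alternatively, fit the encoder exactly and put $\bar L_T(\theta)=\min_\pi L_T(\theta,\pi)$. The *slope* of $\bar L_T$ at $\theta$ is
$$\limsup_{\theta'\to\theta}\frac{[\bar L_T(\theta)-\bar L_T(\theta')]_+}{\|\theta-\theta'\|}.$$
At an interior point of differentiability, this is the norm of the gradient.

**Theorem 3 (Local minima are coset solutions).** *Fix a standard family.*

*(a) For every $\eta$ and all sufficiently large $T$, every local minimum of $J_T$ has $\mathrm{Err}\le C\eta^{1/4}$, where $C$ depends only on $k$ and $n$.*

*(b) Suppose $\Theta$ is bounded. For every $\varepsilon,M>0$ and all sufficiently large $T$, each $\theta$ at which $\bar L_T$ has slope at most $M$ has $\mathrm{Err}\le\varepsilon$ with every optimal encoder.*

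Part (a) places no bound on the weights or on the size of the basin. Part (b) says that the loss becomes arbitrarily steep away from coset solutions. Along a gradient flow, the squared slope integrates to at most $\log n$. The total training time with $\mathrm{Err}>\varepsilon$ therefore tends to zero as $T\to\infty$, uniformly over initializations. The proof is in App. C.

### 4.3 Gradient dynamics

We now train the cell and encoder together, with unbounded weights and a polynomial dependence on the horizon.

A *log-linear cell* is a finite acyclic circuit of stochastic units, each with finitely many values. A unit takes value $j$ with probability proportional to $e^{\langle\theta,v_j\rangle}$. The vector $v_j$ is any fixed function of the previous state, the input and the earlier units. The new state is a fixed function of all these quantities. This class includes softmax transition tables and deep networks of stochastic sigmoid units, with arbitrary weight sharing.

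**Theorem 4 (Training stays near coset solutions).** *Fix a log-linear architecture. There are $C,c>0$, independent of $T$, with the following properties.*

*(a) For all weights, all encoders and all $T\ge3$,*
$$\kappa\le C\big(\|\nabla_\theta L_T\|+T^{-c}\big).$$

*(b) Let $T\ge(C/\eta)^{1/c}$ and $0<\tau\le1$. Train $\zeta=(\theta,b)$ by the noisy gradient flow*
$$d\zeta_r=-\nabla J_T(\zeta_r)\,dr+\sqrt{2\tau}\,dW_r,\qquad \zeta_0\sim\mathcal N\big((\theta_0,0),I\big),$$
*where $W$ is Brownian motion and $\theta_0$ is arbitrary. For every training duration $\bar r$,*
$$\int_0^{\bar r}\Pr\big(\mathrm{Err}(\zeta_r)>C\eta^{1/4}\big)\,dr\le\frac C{\eta^2}\Big(\frac1\tau+\bar r\sqrt\tau\Big).$$

With small $\eta$, smaller noise and a long run, an arbitrarily small fraction of training is spent away from coset solutions. The required run length does not grow with the horizon.

Part (a) also applies to plain gradient descent on $L_T$, even with a frozen encoder. For a sufficiently small step size $\gamma$ and all large $T$, at most $C/(\gamma\varepsilon^2)$ iterates have $\kappa>\varepsilon$. At every other iterate, Lemma 1 shows that the predictions approximately follow the group action. The proofs are in App. D.

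## 5 Normal and non-normal plateaus

### 5.1 Recurrence admits every subgroup

Every level $\log|H|$ can persist, even in a network large enough to solve the task.

**Proposition 1 (Long plateaus).** *Let $H\le G$ and $m\ge1$. Use softmax tables for the encoder and the cell, on $m[G:H]$ states. For every $T\ge3$, there is a starting point from which gradient flow on $L_T$ satisfies $|L_T-\log|H||\le C/T$ for time at least $T/C$. Here $C$ depends only on $n$ and $m$.*

### 5.2 Scans admit only normal subgroups

A *scan* encodes each input and then merges adjacent states along a balanced binary tree. Each level has its own arbitrary merge kernel, shared across that level. Li et al. (2025) found computations of this kind in trained Transformers. Let $p^{(j)}$ be the posterior of a level-$j$ block product $q$ given the block's state, and put $L_j=\mathbb E\,\mathrm{Ent}(p^{(j)})$.

**Proposition 2 (Plateaus of scans).** *For every scan, $L_j$ is nondecreasing, and there are normal subgroups $N_j$ with*
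$$\mathbb E\,\mathrm{TV}(p^{(j)},U_{N_jq})\le C\sqrt{L_{j+1}-L_j}.$$
*The constant is absolute.*

The qualitative statement belongs to the theory of polarization over groups (Nasser and Telatar, 2016). App. E derives this uniform version from the lemma used for Theorem 1, and also proves Proposition 1.

**Corollary 2 (The value of $k$ states).** *The optimal loss of recurrent networks with $k$ states converges to*
$$\min\{\log|H| : H\le G,\ [G:H]\le k\}.$$
*The least limiting loss of a scan with $k$ states is the same minimum over normal subgroups.*

*Proof.* The limits have the stated form by Theorem 2 and Proposition 2. Since $k$ states leave entropy at least $\log(n/k)$, the index is at most $k$. Exact coset trackers and quotient trackers attain the two minima. ∎

On $A_5$, a budget of 20 to 29 states therefore gives a recurrent network limiting accuracy $1/3$, through cosets of $C_3$. A scan with the same budget falls to chance.

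## 6 Related work

**Cosets in state tracking.** Zhang and Li (2026) discovered the stages studied here and contrasted sequential with composable summaries. Sarkar et al. (2026) derive quotient ceilings for finite latent groups. Shakerinava et al. (2026) and Shikder et al. (2026) characterize exact tracking by linear recurrences. These theoretical results start from algebraic structure in the updates. We derive the structure from conditions on the loss.

**Learning dynamics.** Marchetti et al. (2026) and He et al. (2026) analyze how two-layer networks acquire group representations. Jia (2026) studies gradient escape from a saddle in non-commutative state-space models. We constrain the possible plateaus of nonlinear recurrent networks without solving their dynamics. Our restarts resemble the state passing of Buitrago Ruiz and Gu (2025). The log barrier follows Agarwal et al. (2021). Saddle escape by Langevin noise (Zhang et al., 2017) and time-averaged Fisher information bounds (Balasubramanian et al., 2022) are established ideas.

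**Ergodic theory and approximate subgroups.** The exactly stationary case of Theorem 1 is related to the classical description of ergodic components of group extensions by cosets (Zimmer, 1976). Lemma 2 is a Hellinger version of a standard stability argument for subgroups (Fournier, 1977; Green et al., 2025). Our test functions are the random features of Rahimi and Recht (2007).

**Long horizons.** Semialgebraic and o-minimal methods give limits of discounted values in stochastic games (Bewley and Kohlberg, 1976; Bolte et al., 2015). Oliu-Barton (2014) uses positive rational formulas for discounted occupation measures. We use both ideas to turn stationarity in the weights into a small doubling gap.

## 7 Conclusion

Coset stages follow from weight sharing across time together with optimization of a long-sequence loss. Stationarity in the recurrent weights makes predictions follow the group action. Local optimality of the encoder makes them uniform on cosets. The attainable plateau levels are the logarithms of the subgroup orders.

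The results assume uniform inputs, the population loss and an exactly fitted readout. The class-size law also needs a trainable encoder. The horizon thresholds in Theorems 3 and 4 depend on the architecture and may be very large, so they do not certify the length-100 experiments of Zhang and Li. We do not determine which subgroups a trajectory visits, or show that it reaches exact tracking. Proposition 2 covers scans and does not extend to all Transformers.

## A Proof of the class-size law

For laws on $G$, write $d(a,a')=\frac12\|\sqrt a-\sqrt{a'}\|_2^2\in[0,1]$. This quantity is invariant under translations and satisfies
$$\tfrac12\mathrm{TV}^2\le d\le\tfrac12\mathrm{KL},\qquad d(a,a'')\le2d(a,a')+2d(a',a'').$$
We also use Pinsker's inequality, $\mathrm{TV}^2\le\frac12\mathrm{KL}$. For independent $y,z\sim p$, define
$$D(p)=\mathbb E\,d(py^{-1},pz^{-1}).$$

**Lemma 2 (Nearly constant error profiles).** *For every law $p$ on $G$, some subgroup $H$ satisfies $\mathbb E_{y\sim p}\,d(p,U_{Hy})\le512D(p)$.*

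*Proof.* We may assume $D=D(p)\le1/512$. Choose $y_0$ so that $a=py_0^{-1}$ satisfies $\mathbb E_{z\sim p}\,d(a,pz^{-1})\le D$. Put $\|h\|_a=\|\sqrt a-\sqrt{ah}\|_2$. This function is subadditive and invariant under inversion. Since $zy_0^{-1}$ has law $a$,
$$\mathbb E_{h\sim a}\|h\|_a^2\le2D.$$
Hence $V=\{h:\|h\|_a^2\le8D\}$ has $a(V)>3/4$.

Let $H=\{g:\|g\|_a\le1/2\}$. For $g\in H$,
$$a(Vg)\ge a(V)-\mathrm{TV}(a,ag)>1/4.$$
So $V$ meets $Vg$, and $\|g\|_a\le2\sqrt{8D}\le1/4$. It follows that $H$ is closed under multiplication and is a subgroup. Markov's inequality gives $a(G\setminus H)\le8D$.

Let $\bar f=|H|^{-1}\sum_{h\in H}\sqrt{ah}$, the orthogonal projection of $\sqrt a$ onto the right-$H$-invariant functions. Then
$$\|\sqrt a-\bar f\|_2^2=\frac1{2|H|}\sum_{h\in H}\|h\|_a^2\le16D.$$
On $H$, the function $\bar f$ equals $\langle\sqrt a,\sqrt{U_H}\rangle\sqrt{U_H}$. Splitting the squared distance into its parts on and off $H$ gives
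$$d(a,U_H)\le1-\langle\sqrt a,\sqrt{U_H}\rangle^2\le16D+8D.$$
Finally, $\mathbb E_z\,d(p,U_{Hz})=\mathbb E_z\,d(pz^{-1},U_H)\le2D+48D$. ∎

**Proof of Theorem 1.** Put $\Delta=\kappa/\alpha+\Gamma_\alpha/\alpha^2$. Since $\mathrm{Err}\le3$, we may assume $\Delta\le1$.

*A pair of restarts.* Let $\phi$ be a continuous function from laws on $G$ to $[-\frac12,\frac12]$. Define
$$u(s,g)=\phi(p_sg^{-1})-\sum_yp_s(y)\phi(p_sy^{-1}).$$
In terms of the profile $E=p_sg^{-1}$, this equals $\phi(E)-\sum_hE(h)\phi(Eh^{-1})$. Also $|u|\le1$ and $\sum_gp_s(g)u(s,g)=0$. Thus both $u$ and $-u$ define restarts. Abbreviate
$$u=u(Z),\qquad u'=u(Z'),\qquad A=\mathbb Eu^2,\qquad B=\mathbb E(u-u')^2.$$

Set $\beta=\alpha/4$. Pair the encoder $(1-\alpha)\pi+\alpha\pi_{\pm u}$ with the readout $p_s(g)(1\pm\beta u(s,g))$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, its loss is at most
$$(1-\alpha)\,\mathbb E\big[\ell(Z)\mp\beta u+\beta^2u^2\big]+\alpha\,\mathbb E\big[(1\pm u)\big(\ell(Z')\mp\beta u'+\beta^2u'^2\big)\big].$$
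Refitting the readout can only lower this value. Average the two signs and use $2\mathbb Euu'=A+\mathbb Eu'^2-B$:
$$
\begin{aligned}
L-\Gamma_\alpha&\le L+\alpha\kappa+(1-\alpha)\beta^2A+\alpha\beta^2\mathbb Eu'^2-\alpha\beta\,\mathbb Euu'\\
&\le L+\alpha\kappa+\beta^2A-\tfrac12\alpha\beta(A-B).
\end{aligned}
$$
Therefore
$$A\le2B+16\Delta.\tag{1}$$

*A random test function.* Take $\phi(a)=\frac12\cos(\langle\xi,\sqrt a\rangle+\omega)$, where $\xi$ is standard Gaussian in $\mathbb R^G$ and $\omega$ is an independent uniform phase. Then
$$\mathbb E_\phi\big(\phi(a)-\phi(a')\big)^2=\tfrac14\big(1-e^{-d(a,a')}\big)\in\big[\tfrac18d(a,a'),\tfrac14d(a,a')\big].$$
Since $A=\mathbb E\,\mathrm{Var}(\phi(E)\mid S)$, we obtain $\mathbb E_\phi A\ge\mathbb ED(p_S)/16$.

To bound $B$, condition on $(S,w,S')$. Put $a=p_Sw$ and $a'=p_{S'}$, and let $f(y)=\phi(ay^{-1})$ and $f'(y)=\phi(a'y^{-1})$. Then $q'\sim a$ and
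$$u-u'=(f-f')(q')-\mathbb E_a(f-f')+(\mathbb E_{a'}f'-\mathbb E_af').$$
The conditional mean square is at most $\mathbb E_a(f-f')^2+\mathrm{TV}(a,a')^2$. Averaging over $\phi$ bounds this by $\frac58\mathrm{KL}(a\|a')$. Lemma 1 gives $\mathbb E_\phi B\le\frac58\kappa$, and (1) yields
$$\mathbb ED(p_S)\le276\Delta.$$

*The cosets.* Let $H=H_S$ be the subgroup that Lemma 2 assigns to $p_S$. Then $\mathbb E\,d(p_S,U_{Hq})\le C\Delta$, so the first term of $\mathrm{Err}$ is at most $C\sqrt\Delta$. The same holds for the second term, because
$$\mathrm{TV}(p_{S'},U_{Hq'})\le\mathrm{TV}(p_{S'},p_Sw)+\mathrm{TV}(p_S,U_{Hq}).$$

*Their size.* The inequality $\log y\le y-1$ gives
$$\sum_ga(g)\,\big|\log(a(g)/a'(g))\big|\le\mathrm{KL}(a\|a')+2\mathrm{TV}(a,a').$$
Hence $\mathbb E|\ell(Z')-\ell(Z)|\le\kappa+\sqrt{2\kappa}$.

Let $\sigma=\operatorname{sign}(L-\ell(Z))$ and $\psi=\frac12(\sigma-\mathbb E\sigma)$. This defines a restart, because $\ell(Z)=-\log E(e)$. Moreover, $\mathbb E[\psi\,\ell(Z)]=-\frac12\mathbb E|\ell(Z)-L|$. Keeping the old readout gives
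$$L-\Gamma_\alpha\le L+\alpha\kappa+\alpha\,\mathbb E[\psi\,\ell(Z')],$$
and therefore
$$\mathbb E|\ell(Z)-L|\le4\kappa+2\sqrt{2\kappa}+2\Gamma_\alpha/\alpha\le7\sqrt\Delta.\tag{2}$$

Given $S$, choose the right coset $Q$ of $H$ that minimizes $d(p_S,U_Q)$. Put $z=\sqrt{U_Q(q)/p_S(q)}$. Considering $z\ge2/3$ and $z<2/3$ separately shows that
$$\min\{1,|\ell(Z)-\log|H||\}\le3|1-z|.$$
Also $\mathbb E(1-z)^2\le2\,\mathbb E\,d(p_S,U_Q)\le C\Delta$. Together with (2), this bounds the third term of $\mathrm{Err}$ by $C\sqrt\Delta$. ∎

## B Changing the horizon

Put $X=(t-1)/(T-1)$. The geometric law satisfies
$$\Pr(t+t'=j)=\frac{j-1}{T-1}\Pr(t=j),\qquad \frac{\partial\Pr(t=j)}{\partial\log T}=\Big(\frac{j-1}{T-1}-1\Big)\Pr(t=j).\tag{3}$$
Thus $\mathbb E[X\ell(Z)]=L_T+\kappa$. We also have
$$\mathbb Ee^{\ell(Z)}\le n,\qquad\text{and hence}\qquad\mathbb E\,\ell(Z)^2\le C\log^2n.\tag{4}$$

**Lemma 3 (Shortening the horizon).** *For a fixed cell and encoder, and $0\le h\le1$,*
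$$L_{T/(1+h)}\le L_T-h\kappa+Ch^2\log n,$$
*where $\kappa$ is taken at horizon $T$ and $C$ is absolute.*

*Proof.* The likelihood ratio of the shorter position law to the longer one is
$$(1+h)\Big(1-\frac h{T-1}\Big)^{t-1}\le(1+h)e^{-hX}\le1+h-hX+h^2X^2.$$
Keep the readout fitted at $T$, multiply by $\ell(Z)\ge0$, and take expectations. Since $\mathbb EX^4\le C$, Cauchy–Schwarz and (4) bound the last term. ∎

**Proof of Theorem 2.** Let $T'<T$. Comparing the generating functions of the two geometric laws gives
$$\pi R_T=\Big[\frac{T'}T\pi+\Big(1-\frac{T'}T\Big)\pi R_TK\Big]R_{T'}.\tag{5}$$
The bracket is an encoder. Every scored law available at $T$ is therefore available at $T'$. So $L^*$ is nondecreasing, and it converges because it is at most $\log n$.

Every network with its cell in $\mathcal F$ satisfies
$$\Gamma_1\le L_T-L^*(T),\qquad h\kappa\le L_T-L^*\big(T/(1+h)\big)+Ch^2\log n.$$
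For (a), let $T\to\infty$ and then $h\to0$. Both $\Gamma_1$ and $\kappa$ tend to zero, so Theorem 1 gives $\mathrm{Err}\to0$. The third term of $\mathrm{Err}$ then places the limit of $L^*$ in the finite set $\{\log|H|:H\le G\}$.

For (b), the monotone function $L^*$ is differentiable almost everywhere. At such a point, an optimal network has $\Gamma_1=0$ and $\kappa\le dL^*/d\log T$. This derivative has integral at most $\log n$ under $dT/T$. Apply Theorem 1 and Markov's inequality. ∎

**Proof of Corollary 1.** The inner limit exists by (5), and it is nonincreasing in $\Lambda$. Let $L_\infty$ be the infimum of $\mathrm{Ent}_\nu(q\mid S)$ over all $\theta$ and all laws with $\nu K_\theta=\nu$.

Fix $\Lambda$ and take asymptotically optimal networks as $T\to\infty$. Along a subsequence, the parameters converge, the logits converge uniformly, and the scored laws converge weakly. Since $\mu=\pi/T+(1-1/T)\mu K$, the limiting law is stationary for the limiting cell. Thus the inner limit is at least $L_\infty$.

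Conversely, a stationary $\nu$ is an encoder whose scored law is $\nu$ at every horizon. Mix its posterior with a little uniform mass, and approximate the resulting bounded logits in $L^1(\nu)$ by Lipschitz functions. This shows that the double limit equals $L_\infty$.

Finally, use a stationary $\nu$ as the encoder and take $t\equiv1$. Then $\kappa=0$, so Lemma 1 shows that one step preserves the error profile almost surely. Hence $\pi_\psi=(1+\psi)\nu$, and this law is stationary. It follows that $\Gamma_1\le L-L_\infty$. Choose $\nu$ with $L\to L_\infty$ and apply Theorem 1. ∎

## C Local minima

An *exponential sum* is a finite sum $\sum_ac_ae^{\langle a,\zeta\rangle}$ with $c_a\ge0$. If it is nonzero, the derivatives of its logarithm are cumulants of a law on the exponent vectors. Each derivative of positive order is therefore bounded in terms of those vectors alone.

Suppose that each $\mu(s,g)$ is a ratio of exponential sums. The same then holds for each marginal $\mu(s)$. The function $ye^y$ has bounded derivatives on $y\le0$, so
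$$L=-\sum_{s,g}\mu(s,g)\log\mu(s,g)+\sum_s\mu(s)\log\mu(s)$$
has bounded derivatives of every fixed order, whatever the coefficients are. Its first derivatives are
$$\partial L=\sum_z\ell(z)\,\partial\mu(z),\tag{6}$$
with the sum over the support of $\mu$. In particular, the derivatives of $L$ and $\mathcal B$ in $b$ are bounded in terms of $k$ and $n$, uniformly over cells and horizons.

**Lemma 4 (Second-order stationarity of the encoder).** *Suppose that*
$$\kappa\le\eta,\qquad\|\nabla_bJ_T\|\le\frac\eta{2n},\qquad\nabla_b^2J_T\succeq-\sqrt\eta\,I.$$
*Then $\mathrm{Err}\le C\eta^{1/4}$, where $C$ depends only on $k$ and $n$.*

*Proof.* Put $V=R\ell$ and $\bar V(g)=\sum_s\pi(s\mid g)V(s,g)$. These are finite because $\pi$ has full support. By (6),
$$n\,\frac{\partial J_T}{\partial b_{s,g}}=\pi(s\mid g)\big(V(s,g)-\bar V(g)+k\eta\big)-\eta.\tag{7}$$
The gradient hypothesis gives
$$V(s,g)-\bar V(g)+k\eta\ge\frac\eta{2\pi(s\mid g)}.$$
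Average this under $\mu K$. The mean of $V$ is $L+\kappa$. The mean of $\bar V$ is $L$, because $\mu K$ has uniform $G$-marginal. Hence
$$\sum_{s,g}\frac{(\mu K)(s,g)}{\pi(s\mid g)}\le2k+2.$$

Every restart thus satisfies $\pi_\psi\le2\mu K\le M\pi$, where $M=4(k+1)n$. Write $\pi_\psi=(1+\chi)\pi$ with $|\chi|\le M$. For $0\le\alpha\le1/(2M)$, the mixed encoder has logits $b+\log(1+\alpha\chi)$. Its loss $j(\alpha)$ satisfies
$$|j'(0)|\le C\eta,\qquad j''(0)\ge-C\sqrt\eta,\qquad|j'''|\le C.$$
Here we used the hypotheses, the identity $L=J_T-\eta\mathcal B$, and the derivative bounds above. Taylor's theorem gives
$$\Gamma_\alpha\le C(\eta\alpha+\sqrt\eta\,\alpha^2+\alpha^3).$$
Apply Theorem 1 with $\alpha=\sqrt\eta/(2M)$. ∎

**Proof of Theorem 3.** The real exponential field is o-minimal (Wilkie, 1996). We use three standard consequences (van den Dries, 1998):

- An unbounded definable subset of $[2,\infty)$ contains a half-line.
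- A definable family of nonempty sets has a definable selection.
- A definable real function of one variable is eventually monotone and continuously differentiable.

Since $R=T^{-1}\big(I-(1-T^{-1})K\big)^{-1}$, the losses and the doubling gap are definable jointly in the horizon and the parameters. So are local minimality and the slope.

*(a)* By Lemma 4, it suffices to prove $\kappa\le\eta$. Suppose that local minima with $\kappa>\eta$ exist at arbitrarily large horizons. Select them along a definable curve $\zeta(T)$, and put $f(T)=J_T(\zeta(T))$. Both functions are eventually continuously differentiable.

For small $h>0$, write $T_h=(1+h)T$. Local minimality at $T$ and Lemma 3 at $T_h$ give
$$f(T)\le J_T(\zeta(T_h))\le f(T_h)-h\eta+Ch^2\log n.$$
Thus $Tf'(T)\ge\eta$, and $f$ is unbounded.

On the other hand, $R(z,\cdot)\le\mu/\pi(z)$. Jensen's inequality and (4) give $V(s,g)\le\log\big(n^2/\pi(s\mid g)\big)$. At a local minimum, (7) and $\bar V\ge0$ therefore imply
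$$\pi(s\mid g)\Big(\log\frac{n^2}{\pi(s\mid g)}+k\eta\Big)\ge\eta.$$
So every $\pi(s\mid g)$ is bounded below independently of $T$. Then $\mathcal B$ and $f$ are bounded, a contradiction.

*(b)* An optimal encoder has $\Gamma_1=0$. By Theorem 1, it suffices to prove $\kappa\le\delta$ for each fixed $\delta>0$. If this fails, select counterexamples along a definable curve $(\theta(T),\pi(T))$, and put $f(T)=\bar L_T(\theta(T))$. For small $h$, the slope bound and Lemma 3 give
$$f(T)-(M+1)\|\theta(T_h)-\theta(T)\|\le\bar L_T(\theta(T_h))\le f(T_h)-h\delta+Ch^2\log n.$$
Hence $\delta/T\le f'(T)+(M+1)\|\theta'(T)\|$. The function $f$ and the coordinates of $\theta$ are bounded and eventually monotone. The right side is therefore integrable at infinity, while the left side is not. ∎

## D Gradient dynamics

**Proof of Theorem 4(a).** Put $\sigma=\log(T-1)>0$ and $\xi=(\theta,\sigma)$.

*The scored law is a softmax mixture.* Ratios of exponential sums are closed under sums, products and quotients. The entries of $K$ are such ratios in $\xi$, as are $1/T$ and $1-1/T$.

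The row $R(z_0,\cdot)$ is stationary for the chain that returns to $z_0$ with probability $1/T$ and otherwise follows $K$. This chain is irreducible on the states reachable from $z_0$, a set that does not depend on $\xi$. The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that the stationary mass of $z$ is proportional to a sum of products of transition probabilities, with one product for each spanning tree directed toward $z$.

After passing to a common denominator, we obtain $R(z_0,z)=A_{z_0z}/A$ for exponential sums with $\sum_zA_{z_0z}=A$. Write $A=\sum_{a\in\mathcal A}c_ae^{\langle a,\xi\rangle}$, with distinct exponents and $c_a>0$. Comparing coefficients gives fixed stochastic matrices $R_a$ such that
$$R=\sum_{a\in\mathcal A}\nu_\xi(a)R_a,\qquad\nu_\xi(a)=\frac{c_ae^{\langle a,\xi\rangle}}{A(\xi)}.\tag{8}$$

Draw $a\sim\nu_\xi$ and then $Z\sim\pi R_a$. For any direction $v$, equations (6) and (4) give
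$$|\partial_vL|=\big|\mathrm{Cov}\big(\langle a,v\rangle,\ell(Z)\big)\big|\le C\sqrt{\mathrm{Var}\langle a,v\rangle}.\tag{9}$$

*A change of weights offsets a change of horizon.* Let $e_\sigma$ be the unit vector of the last coordinate. There are finitely many pairs $(a^*,\mathcal I)$ with $a^*\in\mathcal I\subseteq\mathcal A$. For each pair, one of the following holds.

- The vector $e_\sigma$ is a linear combination of $\{a^*-a:a\in\mathcal I\}$. Fix one such combination.
- Some $v$ with $v_\sigma=1$ is orthogonal to all these differences. Fix one such $v$.

Let $M\ge1$ bound the $\ell^1$ norms of all the chosen coefficient lists and vectors, and put $c=1/(4M)$.

Given $\xi$, let $a^*$ maximize $\langle a,\xi\rangle$, and set $\mathcal I=\{a:\langle a^*-a,\xi\rangle\le2c\sigma\}$. The first alternative would give $\sigma=\langle e_\sigma,\xi\rangle\le2cM\sigma=\sigma/2$, which is impossible. So the second holds.

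The function $\langle a,v\rangle$ is constant on $\mathcal I$, and $\nu_\xi(\mathcal A\setminus\mathcal I)\le Ce^{-2c\sigma}$. By (9), $|\partial_vL|\le CT^{-c}$. Finally, (3) and (6) give
$$\kappa=\frac{\partial L}{\partial\log T}=\frac T{T-1}\,\partial_\sigma L\le2\big(|\partial_vL|+M\|\nabla_\theta L\|\big).\qquad∎$$

**Plain gradient descent.** By (8) and the opening of App. C, the derivatives of $L_T$ and $J_T$ of orders one through three are bounded, uniformly in the parameters and in $T$. For a sufficiently small step size $\gamma$, each step lowers $L_T$ by at least $\frac\gamma2\|\nabla L_T\|^2$. The squared gradient norms therefore sum to at most $2\gamma^{-1}\log n$. Part (a) gives the iterate count stated in §4.3.

**Proof of Theorem 4(b).** Write $J=J_T$, and let $\rho_r$ be the density of $\zeta_r$. Put
$$v=\nabla J+\tau\nabla\log\rho_r,\qquad I_r=\mathbb E\|v(\zeta_r)\|^2.$$

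*Dissipation.* We use the free-energy identity for the Fokker–Planck equation (Ambrosio et al., 2008, §11.2). For a nonnegative potential with Lipschitz gradient and a Gaussian initial law, it states that $\mathbb EJ(\zeta_r)+\tau\int\rho_r\log\rho_r$ decreases by $\int_0^{\bar r}I_r\,dr$ between times $0$ and $\bar r$.

The initial free energy is at most $C$. The drift is bounded, so $\mathbb E\|\zeta_{\bar r}-\mathbb E\zeta_0\|^2\le C(1+\bar r)^2$. Gaussians maximize entropy at a given second moment, and hence
$$\int_0^{\bar r}I_r\,dr\le C+C\tau\log(2+\bar r).\tag{10}$$

Whenever $I_r<\infty$, integration by parts gives, for every bounded Lipschitz vector field $X$,
$$\mathbb E\langle X,v\rangle=\mathbb E\langle X,\nabla J\rangle-\tau\,\mathbb E\operatorname{div}X.\tag{11}$$

*The gradient is usually small.* Taking $X=\nabla J$ in (11) yields
$$\mathbb E\|\nabla J\|^2\le I_r+C\tau.\tag{12}$$

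*Negative curvature is usually small.* Let $Y$ be the projection of $-\nabla^2J$ onto the positive semidefinite cone. Projection is nonexpansive, so $Y$ is bounded and Lipschitz. For $X=Y\nabla J$, almost everywhere,
$$\operatorname{div}X\le-\|Y\|_F^2+C\|\nabla J\|,\qquad\langle X,v-\nabla J\rangle\le\tfrac14\langle Yv,v\rangle.$$
The second inequality follows by completing the square. Substituting into (11) and using (12),
$$\mathbb E\|Y\|_F^2\le C\big(I_r/\tau+\sqrt{I_r+\tau}\big)\le C\big(I_r/\tau+\sqrt\tau\big).\tag{13}$$

*Conclusion.* Suppose that $\|\nabla J\|\le\eta/C$ and $\|Y\|_F\le\sqrt\eta$, with $C$ large enough. Since $\nabla_\theta J=\nabla_\theta L$, part (a) and the assumption on $T$ give $\kappa\le\eta$. Lemma 4 then gives $\mathrm{Err}\le C\eta^{1/4}$.

By (12), (13) and Markov's inequality, these two conditions fail with probability at most $C\eta^{-2}(I_r/\tau+\sqrt\tau)$. Integrate over $r$ and apply (10). The logarithm is absorbed using $\log(2+\bar r)\le2+\tau^{-1}+\bar r\sqrt\tau$. ∎

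## E Persistent plateaus and scans

**Proof of Proposition 1.** Label the states by pairs $(Q,i)$, where $Q$ is a right coset of $H$ and $1\le i\le m$. The correct next coset is $Hx_1$ for the encoder and $Qx$ for the cell. Assign logit $3\log T$ to states with the correct coset and logit $0$ to all others. We bound the loss on the unit ball around this point.

Each step chooses a wrong coset with probability at most $C/T^3$. The coset at the scored position is therefore wrong with probability at most $C/T^2$. Fano's inequality gives $L_T\le\log|H|+C/T$.

Each transition also dominates a fixed positive multiple of the uniform law on $\{Qx\}\times\{1,\ldots,m\}$. We can thus generate the run with independent coins that choose this uniform transition with a fixed probability. Let $j$ be the first position generated this way. Then $\Pr(j>t)\le C/T$.

Condition on $j$ and $t$, with $j\le t$. The second coordinate of $S_j$ is fresh noise, the first takes at most $[G:H]$ values, and $q_j$ is uniform. Hence $q_j$ has entropy at least $\log|H|$ given $S_j$. The same bound holds for $q_t$ given $S_t$, even if the inputs after position $j$ are revealed. Therefore $L_T\ge(1-C/T)\log|H|$.

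The loss thus varies by at most $C/T$ on the ball. If gradient flow first reaches its boundary at time $r$, then
$$1\le\Big(\int_0^r\|\nabla L_T\|\Big)^2\le r\int_0^r\|\nabla L_T\|^2\le\frac{Cr}T.\qquad∎$$

**Proof of Proposition 2.** Let $(p,q)$ and $(\tilde p,\tilde q)$ be the posteriors and products of two sibling blocks. These pairs are independent and identically distributed. Given both child states, $q\tilde q$ has the convolution law $p*\tilde p$. Put $\delta=L_{j+1}-L_j$. By data processing,
$$0\le\mathbb E\,\mathrm{KL}(p\tilde q\,\|\,p*\tilde p)=\mathbb E\,\mathrm{KL}(q\tilde p\,\|\,p*\tilde p)=\mathbb E\,\mathrm{Ent}(p*\tilde p)-L_j\le\delta.$$
It follows that
$$\mathbb E\,d(q^{-1}p,\tilde p\tilde q^{-1})=\mathbb E\,d(p\tilde q,q\tilde p)\le2\delta.\tag{14}$$

By independence, some fixed law $\nu$ satisfies $\mathbb E\,d(\nu,pq^{-1})\le2\delta$. Hence $\mathbb ED(p)\le8\delta$. Lemma 2 gives subgroups $H_p$ with $\mathbb E\,d(\nu,U_{H_p})\le C\delta$. One of them, say $N$, has $d(\nu,U_N)\le C\delta$. Using (14) again,
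$$\mathbb E\,d(p,U_{Nq})\le C\delta,\qquad\mathbb E\,d(p,U_{qN})\le C\delta.$$

If $N$ is normal, the first bound proves the claim. Otherwise, the uniform element $q$ lies outside the normalizer of $N$ with probability at least $1/2$. For each such $q$,
$$d(U_{Nq},U_{qN})=1-\frac{|N\cap qNq^{-1}|}{|N|}\ge\frac12.$$
Thus $\delta$ is at least an absolute constant, and the claim holds with $N_j=G$ after enlarging $C$. ∎
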